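# Private Federated Least Squares Converges Exactly Only If One Client Can Solve It Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Diminishing noise has been proposed as a way to make differentially private federated training converge to the exact optimum. We determine when any protocol can do this. Let $n$ clients hold $m$ generic, noiseless linear equations each, in $d$ unknowns, and let the server be untrusted. For $\delta\le(4nm)^{-2}$ and $\varepsilon\le1$, exact convergence under record-level $(\varepsilon,\delta)$-privacy becomes possible at $m=d-1+\Theta(\varepsilon^{-1}\log(1/\delta))$. This is the point at which one client could publish the solution alone. A trusted server needs only that many records in total.

Below the threshold we find the error floor. For Gaussian features and $m\le d/2$, the best relative error is $\exp(-\widetilde\Theta(nm^2\varepsilon^2/d^2))$, and clipped gradient descent with diminishing noise attains it. The lower bounds allow unlimited rounds, message lengths and local computation. Under a stronger condition on $\delta$, the same floor holds for nonlinear models.

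## 1 Introduction

In federated learning, $n$ clients cooperate through a server to solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x),$$

where $f_i$ is the average loss on the $m$ records of client $i$. If the server is not trusted, everything it receives must be **differentially private (DP)**. The usual methods add noise of fixed variance and stop improving at a fixed distance from the optimum.

The paper *Diminishing Noise Maintains Differential Privacy and Enhances Convergence*, cited below as [DN], asks whether this error floor can be removed. Messages shrink as training converges, so the noise might shrink with them. [DN] claims that this gives arbitrary accuracy at a fixed privacy budget for smooth objectives under the Polyak–Łojasiewicz (PL) condition.

If one record can move the optimum, releasing the optimum exactly already violates privacy. The substantial question therefore concerns **interpolation**, where a single model fits every record. There the optimum is unaffected by any one record, and a trusted server can release it exactly. We ask:

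- Can clients reach this optimum through an untrusted server?
- If they cannot, how close can they get, and is diminishing noise the best way?

## 2 Related Work and Contribution

**Private federated optimization**

Private versions of error compensation (Richtárik et al., 2021) were studied by Khirirat et al. (2023) and Islamov et al. (2025). Lowy and Razaviyayn (2023) give optimal rates without a trusted server for Lipschitz convex losses. Their hard instances do not interpolate. Nozari et al. (2018) prove an impossibility result for a class of message-perturbing dynamics when whole objective functions are protected.

**Interpolation**

The closest earlier work is Asi et al. (2022). With a trusted server, they shrink the Lipschitz constant during training and obtain nearly exponential accuracy. They also show that pure DP requires $\Omega(d\varepsilon^{-1}\log(1/\alpha))$ records for error $\alpha$. Our algorithm uses the same shrinking idea.

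**Lower bound techniques**

Under $\rho$-concentrated DP, group privacy and Fano's inequality limit the accuracy exponent to $O(nm^2\rho/d)$. This is a factor $d$ above our bound. Under approximate DP, group privacy gives nothing once $m\varepsilon>\log(1/\delta)$. Fisher information arguments (Barnes et al., 2020; Auddy et al., 2026) need a regular statistical model, which noiseless equations do not provide. Restricting interaction can also lose generality, because revisiting clients can help exponentially (Joseph et al., 2020).

We build on the following ideas.

- Transcript likelihoods factor over the parties (Bar-Yossef et al., 2004).
- Given a private transcript, the inputs are nearly a Santha–Vazirani source (McGregor et al., 2010).
- Random equators sample the sphere accurately (Klartag and Regev, 2011).
- Chains of inputs that a party cannot tell apart obstruct secure computation (Kushilevitz, 1992).
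- An independent projection, known only to the analyst, is used in memory lower bounds for noiseless regression (OpenAI, 2026).

**Our Contribution**

1. **The threshold for exact convergence** (Theorem 1). The result holds for every $\varepsilon$ and for arbitrary feature densities, which may differ between clients.
2. **The optimal error floor** (Theorems 2 and 4). For $m\le d/2$, the lower and upper bounds on the exponent differ by a factor $O(\log(1/\delta))$.
3. **A reduction for arbitrary models** (Theorem 3). It gives the same floor for nonlinear models, including neural networks.

Theorem 2 shows that the guarantee claimed in [DN] cannot hold. One gap in its proof is that the server's gradient estimate accumulates all past noise, while its descent lemma charges only the current noise. Theorem 4 shows that the underlying idea is nevertheless nearly optimal.

## 3 Preliminaries and Definitions

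**Notation.** Norms are Euclidean, $d\ge2$, and $\varepsilon>0$. The letters $c,C$ denote positive absolute constants. All spaces are standard Borel. We write $dQ/dP$ for the density of the absolutely continuous part of $Q$, and $\omega$ for the uniform probability measure on a unit sphere.

**Definition 1** (Protocol). *At each step, the history determines a speaker, who appends a message. A client's message may depend on its data, its own coins and the history. The server holds no data, and its coins are part of the history. There may be infinitely many steps. The output $\hat x$ is any measurable function of the transcript $H$, for example the limit of the iterates.*

**Definition 2** (Privacy). *A protocol is $(\varepsilon,\delta)$-DP if $\mathbb P_D\{H\in E\}\le e^\varepsilon\mathbb P_{D'}\{H\in E\}+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record.*

**Definition 3** (Noiseless least squares). *Records have the form $(a,\langle a,\theta\rangle)$, with independent features $a\in\mathbb R^d$. We put*

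$$q=\min\{m,d-1\},\qquad j=m-q,\qquad S=\frac{nm^2\varepsilon^2}{d^2}.$$

*For features $\mathcal N(0,I_d)$, the **precision** $\Lambda$ is the supremum of $\log(R/\alpha)$ over all $\alpha>0$ and all $(\varepsilon,\delta)$-DP protocols with $\mathbb P_\theta\{\|\hat x-\theta\|\le\alpha\}\ge1/2$ whenever $\|\theta\|\le R$.*

For Gaussian features and $nm\ge Cd$, the empirical squared loss is smooth and strongly convex with high probability, and its minimizer is $\theta$.

**Definition 4** (Source). *A sequence $\xi_1,\dots,\xi_N$ is an $\varepsilon$-source over laws $P_1,\dots,P_N$ if each $\xi_l$, given its predecessors, has a density in $[e^{-\varepsilon},e^\varepsilon]$ with respect to $P_l$.*

**Lemma 1** (Dwork and Roth, 2014; Balle et al., 2018).

*(a) For $\varepsilon\le1$, adding $\mathcal N(0,2\Delta^2\varepsilon^{-2}\log(1.25/\delta)I)$ to a statistic of sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.*

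*(b) An $(\varepsilon,\delta)$-DP mechanism is $(j\varepsilon,je^{j\varepsilon}\delta)$-DP for changes of $j$ records.*

*(c) Running it on $m$ of $N$ records, sampled without replacement, is $(\varepsilon',m\delta/N)$-DP, where $e^{\varepsilon'}=1+\frac mN(e^\varepsilon-1)$.*

For a function $p$ on the unit sphere of $\mathbb R^k$, let $\mathcal Rp(v)$ be its average over the equator orthogonal to $v$.

**Lemma 2** (Klartag and Regev, 2011). *For every set $A$ of positive measure on this sphere and $0<t<1$,*

$$\omega\Big\{v:\Big|\frac{\mathcal R1_A(v)}{\omega(A)}-1\Big|\ge t\Big\}\le C\exp\Big(-\frac{ckt}{\log(2/\omega(A))}\Big).$$

## 4 Main Part

### 4.1 Exact Convergence

**Theorem 1.** *In noiseless least squares, let each feature vector have a Lebesgue density, possibly a different one for each record. Let $\theta$ be drawn independently from any density. Then every $(\varepsilon,\delta)$-DP protocol satisfies*

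$$\mathbb P\{\hat x=\theta\}\le 2nm\,e^{\varepsilon j}\,\delta .$$

For $m<d$ the bound is $2nm\delta$, however large $\varepsilon$ is. Some genericity is necessary, since a client holding many copies of one equation can publish it.

The converse follows from the standard stability test (Dwork and Lei, 2009).

**Proposition 1.** *If $m\ge d+1+\frac2\varepsilon\log\frac5\delta$, one client can release $\theta$ exactly with probability $0.9$, in one $(\varepsilon,\delta)$-DP message.*

**Corollary 1.** *Let $4nm\delta<1$. The smallest $m$ that permits exact convergence with probability $1/2$ satisfies*

$$d-1+\frac1\varepsilon\log\frac1{4nm\delta}\ \le\ m\ \le\ d+2+\frac2\varepsilon\log\frac5\delta .$$

A trusted server can apply Proposition 1 to all $nm$ records. Without one, a single client must hold more than $d$ records.

For $m<d$, the proofs of Theorem 1 and of Theorem 2 below use privacy only between consistent datasets with the *same* solution. The leak is therefore caused by computing the solution, even though publishing it would be harmless.

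### 4.2 The Error Floor

Theorem 1 leaves open whether a different protocol could be tuned to each target accuracy. The next result excludes this.

**Theorem 2.** *Let the features be Gaussian, $\varepsilon\le1$, and $\lambda=\varepsilon\log\frac d{d-q}$. There is $C_\lambda\le Ce^{C\lambda}$ such that, if $\delta\le e^{-\varepsilon j}(2n)^{-C_\lambda}/m$, then*

$$\Lambda\le C_\lambda n\lambda^2+n\varepsilon j+C .$$

*In particular, for $\delta\le(2nm)^{-C}$:*

- *if $m\le d/2$, then $\Lambda\le C(S+1)$;*
- *if $m<d$ and $\varepsilon\le1/\log d$, then $\Lambda\le C(S\log^2d+1)$;*
- *if $m\le d+\frac1{2\varepsilon}\log\frac1\delta$ and $\varepsilon\le1/\log d$, then $\Lambda<\infty$.*

The proof compares the real run with one in which every client's features are orthogonal to a random direction $v$. In that run, nobody has information about $\langle\theta,v\rangle$. A single client's data still have the correct law, because an underdetermined client always has a blind direction. We show that privacy keeps this direction nearly uniform given the transcript. Likelihood ratios multiply over clients, so these individual estimates compare the two complete runs.

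### 4.3 Arbitrary Models

Given one sample $G$ of $N\ge m$ records, we can *simulate* a protocol by giving each client an independent random subsample of $m$ records from $G$.

**Theorem 3.** *Let all records be i.i.d. from any law. Let $\varepsilon\le1$ and $\delta\le e^{-8m^2\varepsilon^2/N}(2n)^{-16}/m$. If the transcript of an $(\varepsilon,\delta)$-DP protocol lies in a set with probability at least $1/2$, then the simulated transcript lies in it with probability at least*

$$\exp\big(-C(1+nm^2\varepsilon^2/N)\big).$$

**Corollary 2.** *Let records be $(a,F(\theta,a))$, with i.i.d. inputs $a$ and $\theta$ in a ball of $\mathbb R^d$. Suppose each $F(\cdot,a)$ is real-valued and analytic on an open set of full measure. Let $m\le d/2$, $\varepsilon\le1$ and $\delta\le e^{-24m^2\varepsilon^2/d}(2n)^{-16}/m$. If an $(\varepsilon,\delta)$-DP protocol achieves $\|\hat x-\theta\|\le\alpha$ with probability at least $1/2$ for every $\theta$, then*

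$$\alpha\ge c_F\,e^{-CS},$$

*where $c_F>0$ depends only on the model, the ball and the input law.*

This covers networks with ReLU or analytic activations. For an overparameterized network, it applies to any $d$-dimensional identifiable submodel.

### 4.4 Diminishing Noise Attains the Floor

Let the records $\xi$ be i.i.d., and let $f(x)=\mathbb E\,\ell(x;\xi)$ have gradient $\mathbb E\nabla\ell$ and minimum value $f_*$. We assume that $\nabla f$ is $L$-Lipschitz and that

$$\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*),\qquad \mathbb E[\nabla\ell\,\nabla\ell^\top]\preceq2M(f(x)-f_*)I. \tag{1}$$

The first condition is PL, and the second expresses interpolation. Gaussian least squares satisfies them with $L=\mu=1$ and $M=3$. Let $\mathrm{clip}_\tau$ denote projection onto the ball of radius $\tau$.

---

**Algorithm 1** Clipped gradient descent with diminishing noise

1. **Parameters:** a point $x^0$, a public bound $\Delta_0\ge f(x^0)-f_*$, and a group size $b$.
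2. **for** $t=0,\dots,T-1$, where $T=\lfloor n/b\rfloor$, **do**
3. &emsp;Set $\Delta_t=(1-\frac\mu{2L})^t\Delta_0$, $\ \tau_t=4M\sqrt{d\Delta_t/\mu}$, $\ \sigma_t^2=8\tau_t^2\log(1.25/\delta)/(m\varepsilon)^2$.
4. &emsp;Send $x^t$ to $b$ clients that have not yet spoken.
5. &emsp;Each returns $g_i=\frac1m\sum_{\xi\in D_i}\mathrm{clip}_{\tau_t}\nabla\ell(x^t;\xi)+\mathcal N(0,\sigma_t^2I)$.
6. &emsp;Set $x^{t+1}=x^t-\frac1{Lb}\sum_i g_i$.

---

**Theorem 4.** *Let $m\le d$, $n\le e^d$, $\varepsilon\le1$ and $0<\delta\le1/(2n)$. Take*

$$b=\Big\lceil C\,\frac{M^2}{\mu^2}\,\frac{d^2\log(1/\delta)}{m^2\varepsilon^2}\Big\rceil .$$

*Algorithm 1 is $(\varepsilon,\delta)$-DP on all datasets. Under (1), with probability at least $0.9$, $f(x^t)-f_*\le(1-\frac\mu{2L})^t\Delta_0$ for all $t\le T$.*

**Corollary 3.** *For Gaussian least squares with $m\le d/2$, $n\le e^d$, $\varepsilon\le1$ and $0<\delta\le(2nm)^{-C}$,*

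$$\frac{cS}{\log(1/\delta)}-1\le\Lambda\le C(S+1).$$

Thus linear convergence lasts for about $S$ steps. Local steps, error compensation and adaptive privacy accounting can improve the resulting exponent by at most a logarithmic factor.

## 5 Limitations

The factor $\log(1/\delta)$ in Corollary 3 remains open. For constant $\varepsilon$, the constant in Theorem 2 deteriorates as $m/d\to1$, although Theorem 1 is unaffected. Corollary 2 needs a superpolynomially small $\delta$ when $m^2\varepsilon^2/d$ is much larger than $\log(nm)$. The test in Proposition 1 is not computationally efficient. Our model excludes secure aggregation and private channels between clients.

## A DP Statements

We use the following fact several times. If $Q_1(E)\le aQ_2(E)+\beta$ for all events $E$, then

$$\mathbb E_P\Big(\frac{dQ_1}{dP}-a\frac{dQ_2}{dP}\Big)_+\le\beta. \tag{2}$$

To see this, take the set where the integrand is positive and remove a $P$-null set carrying the singular parts.

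**Lemma 3** (Product rule). *Let $\Pi$ be the transcript law when the clients' datasets are independent with laws $\nu_1,\dots,\nu_n$. Let $\Pi^i$ be the law when only $\nu_i$ is replaced by $\nu_i'$, and $\Pi'$ the law when all are replaced. Then, $\Pi$-almost surely,*

$$\frac{d\Pi'}{d\Pi}=\prod_{i=1}^n\frac{d\Pi^i}{d\Pi}.$$

*Proof.* Given any history, the clients' data and coins remain independent. The conditional law for client $i$ is updated only by its own messages. Hence the kernel of its next message depends on $\nu_i$ and on no other input law.

On the first $t$ messages, each density is a product of densities of these kernels. Group the factors by speaker. As $t\to\infty$, the densities converge almost surely to those of the full transcript. ∎

**Lemma 4** (Posterior of the data). *Let $H$ be an $(\varepsilon,\delta)$-DP function of independent records $\xi_l\sim P_l$, $l\le N$. There is a sequence $\tilde\xi$ which, given $H$, is an $\varepsilon$-source over these laws, and for which $(\tilde\xi,H)$ is within total variation $2N\delta$ of $(\xi,H)$.*

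*Proof.* Let $p_l$ be the law of $\xi_l$ given $(\xi_{<l},H)$. Compare $(\xi_{\le l},H)$ with $(\xi_{<l},\xi_l',H)$, where $\xi_l'$ is an independent copy. Their laws satisfy the DP inequality in both directions. Thus the masses $u$ of $(p_l-e^\varepsilon P_l)_+$ and $u'$ of $(e^{-\varepsilon}P_l-p_l)_+$ each have expectation at most $\delta$.

Remove the first measure from $p_l$ and add the second. Restore total mass one by a convex combination with $e^\varepsilon P_l$ or $e^{-\varepsilon}P_l$. The resulting law has density in $[e^{-\varepsilon},e^\varepsilon]$ and is within total variation $u+u'$ of $p_l$. Generate $\tilde\xi$ from these laws, and couple it with $\xi$ one record at a time. ∎

*Proof of Proposition 1.* For each $x\in\mathbb R^d$, count the client's equations that $x$ satisfies. Let $g$ be the gap between the two best counts, attained at distinct points. Release the best point if

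$$g+\mathrm{Lap}(2/\varepsilon)>2+\tfrac2\varepsilon\log\tfrac1\delta ,$$

and otherwise release nothing.

Replacing a record changes $g$ by at most 2. If two adjacent datasets have the same unique best point, the Laplace mechanism gives $\varepsilon$-DP. Otherwise both gaps are at most 2, and each dataset releases with probability at most $\delta/2$.

Almost surely any $d$ features are linearly independent, so the best point is $\theta$ and $g=m-d+1$. It is released with probability at least $0.9$. ∎

## B Exact Convergence: Proof of Theorem 1

For $B\in\mathbb R^{q\times d}$, let $D(B,\theta)$ consist of the $q$ equations $(B,B\theta)$ followed by $j$ records $(0,0)$.

Take $B$ standard Gaussian and $v$ a uniform unit vector in $\ker B$. Then $v\sim\omega$. Let $\Gamma_v=\Gamma_{-v}$ be the conditional law of $B$ given $v$. It is supported on $\{Bv=0\}$.

Put $\eta=2me^{\varepsilon j}\delta$, and suppose for a contradiction that $\mathbb P\{\hat x=\theta\}>n\eta$.

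**Step 1: many datasets remain possible.** Let $\Pi_\theta$ be the transcript law given $\theta$. Let $g_i(B)$ be the density with respect to $\Pi_\theta$, evaluated at $H$, of the law obtained when client $i$ alone switches to $D(B,\theta)$. Put $\mathcal S_i=\{B:g_i(B)>0\}$. This set depends on $(\theta,H)$.

Fix $\theta$ and apply Lemma 4 to the first $q$ features of client $i$, whose joint law we call $P$. Let $\tilde r(B,H)$ be the conditional density of the resulting source with respect to $P$. By (2) and Lemma 1(b),

$$\mathbb E_{P\otimes\Pi_\theta}(\tilde r-e^{\varepsilon j}g_i)_+\le2q\delta+je^{\varepsilon j}\delta\le\eta .$$

Since $\int\tilde r\,dP=1$ for every $H$, the set $\mathcal S_i$ is Lebesgue-null with probability at most $\eta$. So with positive probability, $\hat x=\theta$ and every $\mathcal S_i$ has positive measure.

**Step 2: a finite configuration.** A *web* consists of:

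- distinct points $z_1,\dots,z_N$ that affinely span $\mathbb R^d$;
- for each client $i$, a spanning tree $T_i$ on these points;
- for each edge $e=\{k,l\}\in T_i$, a matrix $B_{i,e}$ with $B_{i,e}(z_k-z_l)=0$.

Suppose all $\mathcal S_i$ have positive measure. Then the symmetric sets $U_i=\{v:\Gamma_v(\mathcal S_i)>0\}$ have positive measure. Call two points *$i$-neighbors* if the direction between them lies in $U_i$.

For $x,y$ in the closed unit ball, consider the volume of their common $i$-neighbors in that ball. It is continuous in $(x,y)$, by continuity of translations in $L^2_{\rm loc}$, and it is positive when $x=y$. By compactness there is $a>0$ such that it is at least $a$, for every $i$, whenever $\|x-y\|\le a$.

Draw $N$ independent uniform points from the ball. For large $N$, with high probability, the graph joining points within distance $a$ is connected, and each such pair has a common $i$-neighbor among the points for every $i$. All the $i$-neighbor graphs are then connected.

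For each client and each pair of points, draw a matrix from the corresponding $\Gamma_v$. With positive probability we obtain a web with all $B_{i,e}\in\mathcal S_i$.

This sampling procedure depends on $(\theta,H)$ only through $N$ and the trees, for which there are countably many choices. By Fubini's theorem there is therefore **one fixed web** such that

$$\hat x=\theta\quad\text{and}\quad g_i(B_{i,e})>0\ \text{ for all }i,e \tag{3}$$

has positive probability.

**Step 3: late messages barely distinguish the matrices.** For each $i$, select one of the $B_{i,e}$ and call it $B_i$. Let $Q_\theta$ be the transcript law on the datasets $D(B_i,\theta)$. Let $Q_\theta^{i,e}$ be the law when client $i$ switches to $D(B_{i,e},\theta)$.

By Lemma 3, all these laws have positive density with respect to $\Pi_\theta$ on (3). From now on draw $H\sim Q_\theta$. Then, with positive probability, $\hat x=\theta$ and all ratios $dQ^{i,e}_\theta/dQ_\theta$ are positive.

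Write $h^2(P,P')=1-\int\sqrt{dP\,dP'}$ for the squared Hellinger distance. Let $h_{t}^{i,e}(\theta)$ be its value between the step-$t$ kernels of $Q_\theta$ and $Q_\theta^{i,e}$. This is determined by $\theta$ and the history before step $t$. Put $h_t(\theta)=\max_{i,e}h_t^{i,e}(\theta)$.

If $Z_t$ is the likelihood ratio of the first $t$ messages, then

$$\sqrt{Z_t}\Big/\prod_{s\le t}\big(1-h_s^{i,e}(\theta)\big),$$

with $0/0=0$, is a nonnegative supermartingale. It is therefore almost surely bounded. So a positive limit of $Z_t$ forces $\sum_th_t^{i,e}(\theta)<\infty$. On our event, $\sum_th_t(\theta)<\infty$.

**Step 4: finite histories leave a density for $\theta$.** Let $\mathbb Q_t$ be the law of $(\theta,H_{\le t})$, restricted to the event that all the ratios at time $t$ are positive. We claim that under $\mathbb Q_t$, the conditional law of $\theta$ given $H_{\le t}$ has a Lebesgue density.

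This holds for $t=0$, and a server message preserves it. Suppose $\mathbb Q_{t-1}\ll d\theta\,\nu(dw)$ and client $i$ speaks next, with kernel $K_t$. For every $e\in T_i$, positivity of the corresponding ratio gives

$$\mathbb Q_t\ll d\theta\,\nu(dw)\,K_t\big(dz\mid D(B_{i,e},\theta),w\big).$$

The right side is invariant under translating $\theta$ along the edge $e$.

Choose $d$ linearly independent edges of $T_i$ as coordinate directions. Each coordinate of $\theta$ then has an absolutely continuous law given the other coordinates and $H_{\le t}$. By averaging, the same is true given only the earlier coordinates and $H_{\le t}$. Multiplying these conditional densities proves the claim.

**Step 5: contradiction.** Fix $\beta>0$. By Step 3, for some $t_0$ there is positive probability that $\hat x=\theta$, all ratios are positive, and $\sum_{t>t_0}h_t(\theta)\le\beta$.

Apply Lévy's zero–one law to this event, and then Step 4. We obtain a finite history $w$ of length at least $t_0$ and a set $W\subset\mathbb R^d$ of positive Lebesgue measure such that the continuation $Q^w_\theta$ from $w$ satisfies

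$$Q_\theta^w\Big\{\hat x=\theta,\ \sum_{t>|w|}h_t(\theta)\le\beta\Big\}\ge1-\beta\qquad(\theta\in W). \tag{4}$$

By the Lebesgue density theorem, $W$ contains all the points $\theta_k=\theta_0+sz_k$ for some $\theta_0$ and $s>0$.

For an edge $e=\{k,l\}$ of $T_i$, the datasets $D(B_{i,e},\theta_k)$ and $D(B_{i,e},\theta_l)$ are **identical**. Apply the triangle inequality along the speaker's tree. The squared Hellinger distance between the step-$t$ kernels of any two laws $Q^w_{\theta_k},Q^w_{\theta_l}$ is then at most

$$\Big(2\sum_{k'}\sqrt{h_t(\theta_{k'})}\Big)^2\le4N\sum_{k'}h_t(\theta_{k'}).$$

Stop each continuation just before some running sum $\sum_{t>|w|}h_t(\theta_k)$ would exceed $\beta$. Along every stopped path, the squared distances sum to at most $4N^2\beta$. Backward induction shows that the affinity $\int\sqrt{dP\,dP'}$ of any two stopped laws is at least $1-4N^2\beta$, first on each finite horizon and then in the limit. Their total variation distance is thus at most $3N\sqrt\beta$.

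By (4), index $k$ causes the stop with probability at most $\beta$ under $Q^w_{\theta_k}$. Under any of the laws, a stop therefore occurs with probability at most $N(\beta+3N\sqrt\beta)$. Hence the unstopped laws are within total variation $O(N^2\sqrt\beta)$.

However, $Q^w_{\theta_1}$ and $Q^w_{\theta_2}$ output two different points, each with probability at least $1-\beta$. Since $N$ was fixed before $\beta$, this is a contradiction for small $\beta$. ∎

## C Kernel Lemma

**Lemma 5.** *Let $a_1,\dots,a_q$ be an $\varepsilon$-source over $\mathcal N(0,I_d)$, with $q<d$ and $\varepsilon\le1$. Let $v$ be a uniform unit vector orthogonal to all of them, and put $\lambda=\varepsilon\log\frac d{d-q}$. Then $v$ has a density $g$ with respect to $\omega$, and*

$$\int g^{-\gamma}\,d\omega\le e^{\gamma\kappa},$$

*where $\gamma,\kappa$ depend only on $\lambda$ and satisfy $1\le1/\gamma\le Ce^{C\lambda}$ and $\kappa\le Ce^{C\lambda}\lambda^2$.*

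*Proof.* **One equation.** Let $p\in[e^{-\varepsilon},e^\varepsilon]$ be a probability density on the unit sphere of $\mathbb R^k$. Apply Lemma 2 to a set $A$ or its complement, whichever has measure at least $1/2$. Integrating the tail gives

$$\|\mathcal R1_A-\omega(A)\|_{L^u}\le Cu/k\qquad(u\ge1).$$

Write $p=e^{-\varepsilon}+\int_{e^{-\varepsilon}}^{e^\varepsilon}1_{\{p>t\}}\,dt$. Minkowski's inequality shows that $Y=\mathcal Rp-1$ satisfies $\|Y\|_{L^u}\le Cu\varepsilon/k$. Also $\int Y\,d\omega=0$.

Since $\mathcal Rp\ge1/e$, the function $X=-\log\mathcal Rp$ satisfies $|X|\le e|Y|$ and $X\le-Y+CY^2$. Expanding the exponential yields an absolute constant $c_0\in(0,1]$ such that, for $0<s\le c_0k/\varepsilon$,

$$\int(\mathcal Rp)^{-s}d\omega\le1+\frac{Cs\varepsilon^2}{k^2}+\sum_{u\ge2}\Big(\frac{Cs\varepsilon}k\Big)^u\le\exp\frac{C's(s+1)\varepsilon^2}{k^2}. \tag{5}$$

**Adding the equations in turn.** Let $V_l$ be the orthogonal complement of $a_1,\dots,a_l$, and let $\nu_l$ be the law of a uniform unit vector in $V_l$. Thus $\nu_0=\omega$, and $\nu_q$ is the law of $v$.

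Condition on $a_1,\dots,a_l$ and put $k=d-l$. The normalized projection of $a_{l+1}$ onto $V_l$ has a density $p\in[e^{-\varepsilon},e^\varepsilon]$ on the sphere of $V_l$. A uniform orthonormal pair is exchangeable, so a uniform unit vector in $V_{l+1}$ has density $\mathcal Rp$ on that sphere. In particular $e^{-\varepsilon}\nu_l\le\nu_{l+1}\le e^\varepsilon\nu_l$. Hence $g$ exists and is bounded away from zero.

Hölder's inequality and (5) give, for $\phi\ge0$ on the sphere of $V_l$,

$$\int\phi\,d\omega\le e^{Cs\varepsilon^2/k^2}\Big(\int\phi^{1+1/s}\,\mathcal Rp\,d\omega\Big)^{s/(s+1)}.$$

Average over the conditioning, use concavity, and replace $\phi$ by $\phi^u$. For $u\ge1$ we get

$$\|\phi\|_{L^u(\nu_l)}\le e^{Cs\varepsilon^2/k^2}\|\phi\|_{L^{u(1+1/s)}(\nu_{l+1})}. \tag{6}$$

In dimension $k$, choose $s_k=c_0k\min\{1,\lambda\}/\varepsilon$. Since $\sum_{k=d-q+1}^d1/k\le\lambda/\varepsilon$,

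$$\prod_k\Big(1+\frac1{s_k}\Big)\le U:=e^{\max\{1,\lambda\}/c_0},\qquad\sum_k\frac{s_k\varepsilon^2}{k^2}\le\lambda^2 .$$

Iterating (6) gives $\|\phi\|_{L^1(\omega)}\le e^{C\lambda^2}\|\phi\|_{L^U(\nu_q)}$.

Take $\gamma=1/(U-1)$ and $\phi=g^{-\gamma}$, so that $\phi^Ug=g^{-\gamma}$. The finite integral $I=\int g^{-\gamma}d\omega$ then satisfies $I\le e^{C\lambda^2}I^{1/U}$. Therefore $I\le e^{\gamma\kappa}$ with $\kappa=CU\lambda^2$. ∎

## D The Error Floor

**Lemma 6** (Many clients). *Let $r_i,s_i,\tilde r_i\ge0$, $i\le n$, be arbitrarily dependent random variables, and let $0<\gamma\le1$. Assume*

$$\mathbb E\prod_i r_i\le1,\qquad\mathbb E\tilde r_i=1,\qquad\mathbb E\tilde r_i^{-\gamma}\le e^{\gamma\kappa}.$$

*Assume also that $\mathbb E(\tilde r_i-r_i)_+$ and $\mathbb E(\tilde r_i-s_i)_+$ are at most $e^{-\kappa}(2n)^{-15/\gamma}$. Then, with probability at least $0.9$,*

$$\prod_i s_i\ge\tfrac12e^{-20(n\kappa+3)}.$$

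*Proof.* Put $t=e^{-\kappa}(100n^3)^{-1/\gamma}$. By Markov's inequality, each of the events

$$\tilde r_i<t,\qquad\tilde r_i-r_i>\frac t{2n},\qquad\tilde r_i-s_i>\frac t{2n}$$

has probability at most $1/(100n^3)$. Let $E$ be the event that none occurs for any $i$. Then $\mathbb P(E^c)\le0.03/n^2$. On $E$, both $\prod r_i$ and $\prod s_i$ are at least $\frac12\prod\tilde r_i$.

Let $X=-\sum_i\log\tilde r_i$. Jensen's inequality gives $\mathbb EX\le n\kappa$. Using $\log_+x\le\sqrt x$ and Cauchy–Schwarz,

$$\mathbb EX_-\le\mathbb E[e^{-X}1_E]+\sum_i\mathbb E[\sqrt{\tilde r_i}\,1_{E^c}]\le2+n\sqrt{\mathbb P(E^c)}\le3 .$$

Thus $\mathbb EX_+\le n\kappa+3$, and $X\le20(n\kappa+3)$ with probability at least $0.95$. Intersect this event with $E$. ∎

*Proof of Theorem 2.* Fix $\theta$. Draw $H\sim\Pi_\theta$ and $v\sim\omega$ independently. Define two likelihood ratios with respect to $\Pi_\theta$.

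- The ratio $r_i(v,H)$ belongs to the run in which client $i$ alone draws its first $q$ features from $\Gamma_v$, with correct labels.
- The ratio $r_i'(v,H)$ belongs to the same run with that client's last $j$ records replaced by $(0,0)$.

By Lemma 3, $\mathbb E\prod r_i\le1$. Moreover $\prod r_i'=d\Pi'_{\theta,v}/d\Pi_\theta$, where $\Pi'_{\theta,v}$ is the transcript law when each client holds $D(B_i,\theta)$ with independent $B_i\sim\Gamma_v$. This law **does not depend on $\langle\theta,v\rangle$**.

In the real run, let $v_i$ be a uniform unit vector orthogonal to the first $q$ features of client $i$. By the definition of $\Gamma_v$, the density of $(v_i,H)$ with respect to $\omega\otimes\Pi_\theta$ is $r_i$. Replace these features by the source from Lemma 4, and call the resulting density $\tilde r_i$.

Then $\mathbb E\tilde r_i=1$. Lemma 5, applied for each $H$, gives $\mathbb E\tilde r_i^{-\gamma}\le e^{\gamma\kappa}$. Put $s_i=e^{\varepsilon j}r_i'$. By (2) and Lemma 1(b),

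$$\mathbb E(\tilde r_i-r_i)_+\le2q\delta,\qquad\mathbb E(\tilde r_i-s_i)_+\le2me^{\varepsilon j}\delta .$$

Lemma 6 applies if $C_\lambda\ge1+2\kappa+15/\gamma$. So for every $\theta$, with probability at least $0.9$,

$$\frac{d\Pi'_{\theta,v}}{d\Pi_\theta}(H)\ge\tfrac12e^{-20(n\kappa+3)-n\varepsilon j}. \tag{7}$$

Now suppose the protocol has accuracy $\alpha$ as in Definition 3. Draw $\theta\sim\mathcal N(0,\frac{R^2}{100d}I)$, so that $\|\theta\|\le R$ with probability at least $0.99$. Consider the event

$$E=\{|\langle\hat x-\theta,v\rangle|\le10\alpha/\sqrt d\}.$$

In the real run, $v$ is independent of $(\theta,H)$. Markov's inequality gives $\mathbb P(E)\ge0.99\cdot0.5\cdot0.99$. Hence $E$ and (7) hold together with probability at least $1/3$.

Under $H\sim\Pi'_{\theta,v}$, the variable $\langle\theta,v\rangle\sim\mathcal N(0,\frac{R^2}{100d})$ is independent of $(v,H)$. There $E$ has probability at most $80\alpha/R$. Changing measure with (7) gives

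$$\frac{80\alpha}R\ge\frac16e^{-20(n\kappa+3)-n\varepsilon j}.$$

This proves the bound on $\Lambda$. In each of the three special cases $\lambda\le1$, so $C_\lambda\le C$. For the first case, also use $\lambda\le2\varepsilon m/d$. ∎

*Proof of Theorem 3.* Let $P$ be the record law and $\Pi$ the real transcript law. Let $\Pi_G$ be the simulated law, and $\Pi_G^i$ the law when only client $i$ subsamples from $G$.

Averaging $\Pi_G^i$ over $G\sim P^N$ gives $\Pi$. By Lemma 1(c), the mechanism $G\mapsto\Pi_G^i$ is $(\varepsilon',m\delta/N)$-DP with $\varepsilon'\le\min\{1,2m\varepsilon/N\}$.

Under $P^N\otimes\Pi$, put $r_i=s_i=d\Pi^i_G/d\Pi$. Let $\tilde r_i$ be the density of the source from Lemma 4. Then $\mathbb E(\tilde r_i-r_i)_+\le2m\delta$.

The function $\tilde r_i$ is a product of $N$ conditional densities $p\in[e^{-\varepsilon'},e^{\varepsilon'}]$, and each satisfies

$$\int p^{-1}dP=1+\int\frac{(p-1)^2}p\,dP\le e^{2\varepsilon'^2}.$$

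Integrating from the last record to the first gives $\mathbb E\tilde r_i^{-1}\le e^{8m^2\varepsilon^2/N}$. By Lemmas 3 and 6 with $\gamma=1$,

$$\frac{d\Pi_G}{d\Pi}(H)\ge e^{-C(1+nm^2\varepsilon^2/N)} \tag{8}$$

with probability at least $0.9$. Intersect this event with the given one and change measure. ∎

*Proof of Corollary 2.* Take $N=\lfloor d/2\rfloor$ and draw $\theta$ uniformly from the ball. Let $\pi_G$ be its conditional law given $G$, and put

$$Z=\sup_{r>0}r^{-(d-N)}\pi_G\{x:\|x-\theta\|\le r\}.$$

We first show that $Z<\infty$ almost surely. Fix the $N$ inputs. By analyticity, the map from $\theta$ to the labels has locally constant rank, at most $N$, near almost every $\theta$. In a chart from the constant rank theorem, the labels fix some coordinates and leave at least $d-N$ coordinates with a bounded conditional density. Small balls around $\theta$ therefore have conditional mass $O(r^{d-N})$.

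Choose $K$ with $\mathbb P\{Z\le K\}\ge0.9$. Let $E=\{\|\hat x-\theta\|\le\alpha,\ Z\le K\}$. In the real run, $E$ and (8) hold together with probability at least $0.3$.

In the simulation, $\hat x$ and $\theta$ are independent given $G$. Given $(G,\hat x)$, all parameters satisfying $E$ lie within $2\alpha$ of any one of them. So $E$ has probability at most $K(2\alpha)^{d-N}$, and

$$K(2\alpha)^{d-N}\ge0.3\,e^{-C(1+nm^2\varepsilon^2/N)}.$$

Take the $(d-N)$-th root and use $N\ge d/3$ and $d-N\ge d/2$. ∎

## E Descent Lemma: Proof of Theorem 4

Each client speaks once. Its clipped average has sensitivity at most $2\tau_t/m$ on all datasets, so Lemma 1(a) gives privacy.

Suppose $f(x^t)-f_*\le\Delta_t$. Let $e_t$ be the difference between the averaged message and $\nabla f(x^t)$. Smoothness and the PL condition give

$$f(x^{t+1})-f_*\le\Big(1-\frac\mu L\Big)\Delta_t+\frac{\|e_t\|^2}{2L}.$$

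It therefore suffices to show $\|e_t\|\le\sqrt{\mu\Delta_t}$. The records used at step $t$ are independent of $x^t$.

*Clipping bias.* Let $g=\nabla\ell(x^t;\xi)$ and let $u$ be a unit vector. By (1) and Cauchy–Schwarz,

$$|\mathbb E\langle g-\mathrm{clip}_{\tau_t}g,u\rangle|\le\frac{\mathbb E\big[|\langle g,u\rangle|\,\|g\|\big]}{\tau_t}\le\frac{2M\Delta_t\sqrt d}{\tau_t}=\frac12\sqrt{\mu\Delta_t}.$$

*Random error.* Put $\beta=\log(20n)$, so that $\beta\le C\min\{d,\log(1/\delta)\}$. By the bounded differences inequality and Gaussian concentration, with probability at least $1-1/(10n)$ the sampling error and the noise together have norm at most

$$\frac{\tau_t(1+\sqrt{2\beta})}{\sqrt{bm}}+\frac{\sigma_t(\sqrt d+\sqrt{2\beta})}{\sqrt b}\le\frac{C\tau_t\sqrt{d\log(1/\delta)}}{m\varepsilon\sqrt b}\le\frac12\sqrt{\mu\Delta_t}.$$

The first inequality uses $m\le d$ and $\varepsilon\le1$. The second uses the choice of $b$. Induction and a union bound over $T\le n$ steps complete the proof. ∎
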